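# Spurious Kinks and Individual Effects in Quantile Regression Kink Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile regression kink design (QRKD) has a causal interpretation without monotonicity, provided that the structural function has no critical point in the unobservables. Smooth non-monotone structures often have such points, and this paper determines what happens there. With one unobservable, or at an extremum in two, a conditional quantile generically kinks even if the treatment does nothing. With $M$ unobservables and bandwidth $n^{-a}$, the usual uniform inference is robust to nondegenerate critical points if and only if $a>1/(M+1)$, whatever the polynomial order. The recommended bandwidth $n^{-1/5}$ therefore requires $M\ge5$. Critical points are also informative: each identifies the marginal effect on a single unobserved type, under arbitrary sorting on the running variable. We estimate this effect for every $M$ and prove minimax optimality for $M\le2$. With one unobservable and two derivatives, the optimal rate is $n^{-1/2}$.

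## 1 Introduction

Regression kink designs infer causal effects from a change in the slope of a policy rule (Landais, 2015; Card, Lee, Pei and Weber, 2015). Chiang and Sasaki (2019; henceforth CS) study the quantile version. For a rule $b$ whose slope changes by $\Delta\neq0$ at $x=0$, their estimand is

$$
QRKD(\tau)=\frac{\partial_xQ_{Y|X}(\tau|0^+)-\partial_xQ_{Y|X}(\tau|0^-)}{\Delta}.\tag{1.1}
$$

Let $Y=g(b(X),X,\varepsilon)$, where $\varepsilon\in\mathbb R^M$ may depend on $X$ and $g$ need not be monotone in $\varepsilon$. CS show that (1.1) averages the marginal effects $g_1=\partial g/\partial b$ over a level set of $g$, with weights proportional to $f_{\varepsilon|X}/\|\nabla_\epsilon g\|$.

What does the design measure where these weights are infinite? Assumption 2(ii) of CS excludes $\nabla_\epsilon g=0$. Yet every smooth non-monotone function of a scalar has a critical point, and the example that CS give of non-monotonicity has two. In any dimension, nondegenerate critical points survive small perturbations. They occupy finitely many quantiles, but the researcher does not know which, and the tests of CS take a supremum over quantiles.

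The table summarizes the answer. Here $\tau^*$ is the quantile occupied by a critical point, and $\theta^*$ is the value of $g_1$ at that point. The third column concerns a generic structure with no treatment effect.

| Critical point | $QRKD(\tau^*)$ | Uniform inference, bandwidth $n^{-1/5}$ | Rate for $\theta^*$, two derivatives |
|---|---|---|---|
| $M=1$ | confounded | test statistics diverge | $n^{-1/2}$, optimal |
| $M=2$, extremum | confounded | test statistics diverge | $n^{-1/3}$, optimal |
| $M=2$, saddle | equals $\theta^*$ | test statistics diverge | $(n/\log n)^{-1/3}$, optimal |
| $M=3$ | CS average | test statistics diverge | $n^{-1/5}$ |
| $M=4$ | CS average | asymptotically biased | $n^{-1/7}$ |
| $M\ge5$ | CS average | valid | $n^{-1/(2M-1)}$ |

The last column comes from a different kink. A critical point puts a singularity in the conditional density of $Y$. The location of that singularity depends on $g$ and not on the distribution of $\varepsilon$, and by the envelope theorem its kink in $x$ is $\Delta\theta^*$.

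**Literature:** Hoderlein and Mammen (2007) and Sasaki (2015) interpret quantile derivatives as averages of structural derivatives without monotonicity. Wang and Zhang (2025) extend the kink analysis to smooth functionals, assuming a bounded and continuous outcome density, and Schindl and Wasserman (2026) study Wasserstein effects at kinks. Chernozhukov, Fernández-Val and Luo (2018) differentiate the related sorting operator at regular values. Kato and Sasaki (2026) note, in another problem, that a critical point of an index creates an inverse square-root singularity, and they exclude that case.

The shapes of the singularities are classical (van Hove, 1953), and Lemma 1 is a version with parameters. Fast estimation of singularities goes back at least to Ibragimov and Has'minskii (1981). Our exponents at extrema with $M\le 2$ are those of edge and frontier estimation (Korostelev and Tsybakov, 1993; Jirak, Meister and Reiß, 2014). Here the singular curve lies inside the support and may be of any nondegenerate type. To our knowledge, the values of (1.1) at critical quantiles, the bandwidth threshold, and the causal use of the singular curve are new.

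## 2 Causal Interpretation at Critical Quantiles

Section 2.1 works through an example, and Section 2.2 gives the general result. We read (1.1) in terms of one-sided derivatives. CS use one-sided limits of derivatives, and the two definitions agree whenever those limits exist.

### 2.1 Illustration: A Cubic Structure

The example in Section 2.2 of CS is
$$g(b,x,\epsilon)=(b+x)G(\epsilon),\qquad G(\epsilon)=\epsilon^3/3-9\epsilon .$$
Let $b(0)=1$. Given $X=x$, let $\varepsilon$ have density $\varphi(\epsilon-\lambda x)$, where $\varphi$ is smooth, compactly supported and positive on $[-7,7]$. The constant $\lambda$ measures endogeneity.

Since $G(\epsilon)+18=(\epsilon-3)^2(\epsilon+6)/3$, two types have outcome $-18$ at $x=0$: the regular type $-6$ and the critical type $3$. Both have marginal effect $-18$. They occupy the quantile $\tau^*=\int_{-\infty}^{-6}\varphi$.

If $\lambda x\le0$, the conditional $\tau^*$-quantile of $G(\varepsilon)$ is $G(-6+\lambda x)=-18+27\lambda x+O(x^2)$. If $\lambda x>0$, the types below $-6$ fall short of mass $\tau^*$ by $O(x)$. Raising the outcome level by $t$ admits mass of order $\sqrt t$ around the type $3$, so the quantile is $-18+O(x^2)$. Hence
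$$QRKD(\tau^*)=-18-27|\lambda|/\Delta .$$
At a benefit cap $\Delta<0$. If $|\lambda|>2|\Delta|/3$, the estimand is then positive, although both types at that quantile have effect $-18$. If instead $Y=G(\varepsilon)$, the treatment does nothing, and the estimand is $-27|\lambda|/\Delta$.

### 2.2 General Result: The Role of the Dimension

Write $z=(b,x)$, $z(x)=(b(x),x)$, $z_0=z(0)$, $f=f_{\varepsilon|X}$, $Q=Q_{Y|X}$ and $\alpha=M/2$. Let $T\subset(0,1)$ be a closed interval. For non-integer $r$, $C^r$ denotes the Hölder class.

**Assumption 1.** There are $C^\infty$ functions $b_\pm$ with $b(x)=b_\pm(x)$ for $\pm x\ge0$, and $\Delta=b_+'(0)-b_-'(0)\ne0$.

**Assumption 2.**

(i) The functions $g$ and $(\epsilon,x)\mapsto f(\epsilon|x)$ are $C^\infty$. For $x$ near $0$, $f(\cdot|x)$ vanishes outside a fixed compact set $\mathcal E$.

(ii) The critical points of $g(z_0,\cdot)$ in $\mathcal E$ have nonsingular Hessians and distinct values.

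(iii) For each $y$ between $Q(\min T|0)$ and $Q(\max T|0)$, inclusive, the set $\{g(z_0,\cdot)=y\}$ contains a noncritical point where $f(\cdot|0)>0$.

Part (i) ensures that no kink is built into the primitives. Part (ii) holds for an open and dense set of smooth functions, and it leaves finitely many critical points. Part (iii) rules out gaps in the outcome distribution. A structure whose derivative in some coordinate of $\epsilon$ never vanishes, such as one with an additive error, has no critical points and falls under the analysis of CS.

A critical point $\epsilon^*$ extends to a smooth family $\epsilon^*(z)$ of critical points of $g(z,\cdot)$. Define
$$m(z)=g(z,\epsilon^*(z)),\qquad c(z)=\frac{(2\pi)^\alpha f(\epsilon^*(z)|x)}{\Gamma(\alpha+1)\,|\det\nabla^2_\epsilon g(z,\epsilon^*(z))|^{1/2}},\qquad c_0=c(z_0).$$
Because $\nabla_\epsilon g$ vanishes at $\epsilon^*$,
$$\partial_b m(z_0)=g_1(z_0,\epsilon^*)=:\theta^*.\tag{2.1}$$
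With $j$ the number of negative eigenvalues of the Hessian, put
$$
S(t)=\begin{cases}(-1)^{j/2}\,t_+^\alpha,& j\text{ even},\\ -(-1)^{(M-j)/2}\,(-t)_+^\alpha,& j\text{ odd},\ M\text{ odd},\\ (-1)^{(j-1)/2}\,\pi^{-1}t^\alpha\log(1/|t|),& j\text{ odd},\ M\text{ even}.\end{cases}
$$
Finally, let $F(y;z)=\int 1\{g(z,\epsilon)\le y\}f(\epsilon|x)\,d\epsilon$, so that $F_{Y|X}(y|x)=F(y;z(x))$. The following lemma is proved in Appendix A.1.

**Lemma 1.** *Suppose that Assumption 2(i)–(ii) holds, and fix $y^*$. The following hold in a neighborhood of $(y^*,z_0)$.*

*(a) If no critical point in $\mathcal E$ has value $y^*$, then $F$ is $C^\infty$, and, with $H^{M-1}$ the Hausdorff measure,*
$$F_y=\int_{\{g=y\}}\frac{f}{\|\nabla_\epsilon g\|}\,dH^{M-1},\qquad F_b=-\int_{\{g=y\}}\frac{g_1f}{\|\nabla_\epsilon g\|}\,dH^{M-1}.\tag{2.2}$$

*(b) If $y^*=m(z_0)$ for a critical point in $\mathcal E$, then*
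$$F(y;z)=R(y,z)+c(z)\,S(y-m(z)),\qquad R\in C^{\alpha+3/4}.\tag{2.3}$$

*(c) If $\{g(z_0,\cdot)=y^*\}$ contains a noncritical point where $f(\cdot|0)>0$, then the density $F_y$ is bounded away from zero.*

Call an interior point $\tau^*$ of $T$ a *critical quantile* if $y^*=Q(\tau^*|0)$ is the value of a critical point $\epsilon^*$ with $f(\epsilon^*|0)>0$. Integrating over $\{g(z_0,\cdot)=y^*\}\setminus\{\epsilon^*\}$, define
$$\bar f=\int\frac{f(\epsilon|0)}{\|\nabla_\epsilon g\|}\,dH^{M-1},\qquad \bar\theta=\frac1{\bar f}\int \frac{g_1(z_0,\epsilon)f(\epsilon|0)}{\|\nabla_\epsilon g\|}\,dH^{M-1}.$$
Thus $\bar\theta$ is the CS average over the regular types. The integrals are finite except at a saddle with $M=2$, where we do not use them.

The rank of the critical type at $x$ is $F_{Y|X}(m(z(x))|x)=R(m(z(x)),z(x))$. Let $\gamma_\pm$ be its one-sided derivatives at $0$, which exist because $R\in C^1$.

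**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\tau^*$ be a critical quantile.*

*(i) Let $M\le2$ and let $\epsilon^*$ be a local extremum. Put $\omega=1$ if $M=1$ and $\omega=c_0/(\bar f+c_0)$ if $M=2$. Then*
$$QRKD(\tau^*)=\Big(1-\frac\omega2\Big)\bar\theta+\frac\omega2\,\theta^*\mp\frac{\omega\,(|\gamma_+|+|\gamma_-|)}{2\bar f\Delta},\tag{2.4}$$
*with the minus sign at a minimum and the plus sign at a maximum.*

*(ii) If $M=2$ and $\epsilon^*$ is a saddle, then $QRKD(\tau^*)=\theta^*$.*

*(iii) If $M\ge3$, then $QRKD(\tau^*)=\bar\theta$.*

*Proof.* Let $t=t(x)=Q(\tau^*|x)-m(z(x))$. By Lemma 1(b)–(c), $t\to0$ as $x\to0^\pm$, and the equation defining the quantile reads
$$R_y(y^*,z_0)\,t+\gamma_\pm x+c(z(x))S(t)=o(|t|+|x|).\tag{2.5}$$
By (2.1), $QRKD(\tau^*)=\theta^*+[t'(0^+)-t'(0^-)]/\Delta$.

(i) Consider a minimum. The case of a maximum follows on replacing $Y$ by $-Y$. For $y<m(z)$, a neighborhood of $\epsilon^*$ contributes nothing to $F$. There $R$ equals the smooth contribution of the remaining types, whose derivatives are given by (2.2). Continuity of $\nabla R$ gives $R_y=\bar f$ and $R_b=-\bar f\bar\theta$ at $(y^*,z_0)$. Consequently,
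$$\gamma_+-\gamma_-=\Delta\bar f\,(\theta^*-\bar\theta).\tag{2.6}$$

The terms $\bar ft$ and $c\,t_+^\alpha$ in (2.5) never have opposite signs, so $t=O(x)$. If $\gamma_\pm x\ge0$, then $\bar ft=-\gamma_\pm x+o(x)$. If $\gamma_\pm x<0$, then $t>0$. In that case $(\bar f+c_0)t=-\gamma_\pm x+o(x)$ for $M=2$, and $t=O(x^2)$ for $M=1$. All cases are summarized by
$$\bar f\,t=-(1-\omega/2)\gamma_\pm x-(\omega/2)|\gamma_\pm x|+o(x).$$
Taking the difference of the two slopes and using (2.6) gives (2.4).

(ii) Equation (2.5) gives $|t|\log(1/|t|)=O(|t|+|x|)$. Hence $t=o(x)$.

(iii) Now $S$ and $F$ are $C^1$, and $F_y>0$. The implicit function theorem gives $QRKD(\tau^*)=-F_b/F_y$ at $(y^*,z_0)$. It remains to pass to the limit $y\to y^*$ in (2.2). Away from $\epsilon^*$ the integrals are continuous in $y$. Near $\epsilon^*$, use Morse coordinates $v$. The level sets are then quadrics, whose area in $\{|v|\le r\}$ is $O(r^{M-1})$ uniformly in $y$, and $\|\nabla_\epsilon g\|\asymp|v|$. Summing over dyadic shells shows that $\{0<|v|\le r\}$ contributes $O(r^{M-2})$, uniformly in $y$. This tends to zero with $r$. ∎

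When $\gamma_\pm\ne0$, $t(x)$ has a constant nonzero sign on each side of $0$. Implicit differentiation then gives $t'=-(\gamma_\pm+o(1))/(R_y+cS'(t))$, which has one-sided limits. So the theorem also applies to the definition of CS.

The last term in (2.4) is not causal. Changing $\partial_xf(\cdot|0)$ alone adds an arbitrary common constant to $\gamma_+$ and $\gamma_-$, without altering the population at the kink or any of its treatment effects. If $g$ does not depend on $b$, then $\gamma_+=\gamma_-=:\gamma$, and $|QRKD(\tau^*)|=\omega|\gamma|/(\bar f|\Delta|)$. A spurious kink thus appears whenever the rank of the critical type has a nonzero slope. The policy threshold does not need to fall at any special location.

The same singularity identifies $\theta^*$, with no continuity of $f$ in $x$.

**Corollary 1.** *Let $b$ and $g$ be as in Assumptions 1 and 2(i)–(ii), and let $\epsilon^*$ be a critical point. For each $x$ near $0$, suppose only that $f(\cdot|x)$ is $C^\infty$, vanishes outside $\mathcal E$, and is positive on a fixed neighborhood of $\epsilon^*$. Then there is an open interval $I\ni m(z_0)$ in which, for each small $x$, $F_{Y|X}(\cdot|x)$ has exactly one non-smooth point $\mu(x)$. Moreover,*
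$$\frac{\mu'(0^+)-\mu'(0^-)}{\Delta}=g_1(z_0,\epsilon^*).\tag{2.7}$$

*Proof.* Choose $I$ so that, for $z$ near $z_0$, $m(z)$ is the only critical value in it. Apply Lemma 1 at each fixed $z=z(x)$. Since $c>0$ and $S$ is not $C^{\alpha+3/4}$ at $0$, the only non-smooth point is $\mu(x)=m(z(x))$. Now use (2.1). ∎

The right side of (2.7) is the effect on one type, even when a continuum of other types shares its outcome.

## 3 Estimation and Inference

### 3.1 The QRKD Estimator and Its Asymptotic Distribution

Fix $p\ge1$ and a kernel $K$. Let
$$B(v)=(1,\ v1\{v>0\},\ v1\{v<0\},\ \dots,\ v^p1\{v>0\},\ v^p1\{v<0\})',$$
$N=\int BB'K$, and $K^*(v)=(\iota_2-\iota_3)'N^{-1}B(v)K(v)$, where $\iota_l$ is the $l$-th unit vector. With $h=h_{n,\tau}$ and the check function $\rho_\tau$, the CS estimator is
$$\widehat{QRKD}(\tau)=\frac{(\iota_2-\iota_3)'\hat\pi(\tau)}{\Delta h},\qquad \hat\pi(\tau)\in\arg\min_\pi\sum_{i=1}^nK(X_i/h)\,\rho_\tau\big(Y_i-B(X_i/h)'\pi\big).$$

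**Assumption 3.** (i) The sample is i.i.d., and $f_X$ is positive and $C^1$ near $0$. (ii) $K$ is a compactly supported, Lipschitz, differentiable density with mean zero, and $N$ is positive definite. (iii) $h_{n,\tau}=\varpi(\tau)n^{-a}$, where $\varpi$ is positive and Lipschitz and $1/(2p+3)<a<1/3$.

These are the sampling, kernel and bandwidth conditions of CS, for polynomial bandwidths. We omit their smoothness conditions on $Q$ and $f_{Y|X}$, which critical points can violate.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $a>1/(M+1)$. Then*
$$\sqrt{nh_{n,\tau}^3}\,\big(\widehat{QRKD}(\tau)-QRKD(\tau)\big)\Rightarrow\mathbb G(\tau)\quad\text{in }\ell^\infty(T),\tag{3.1}$$
*where $\mathbb G$ is the centered Gaussian process of Corollary 3 of CS. With $f_\tau=f_{Y|X}(Q(\tau|0)|0)$, its covariance is*
$$\frac{\tau\wedge\tau'-\tau\tau'}{\Delta^2f_X(0)f_\tau f_{\tau'}\sqrt{\varpi(\tau)\varpi(\tau')}}\int K^*\Big(\frac v{\varpi(\tau)}\Big)K^*\Big(\frac v{\varpi(\tau')}\Big)dv .$$

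Appendix A.2 contains the proof. Since $a<1/3$, the hypothesis forces $M\ge3$.

### 3.2 Testing for Treatment Effects

CS test significance and heterogeneity with
$$WS_n=\sup_{\tau\in T}\sqrt{nh_{n,\tau}^3}\,\big|\widehat{QRKD}(\tau)\big|,\qquad WH_n=\sup_{\tau\in T}\sqrt{nh_{n,\tau}^3}\,\Big|\widehat{QRKD}(\tau)-\frac1{|T|}\int_T\widehat{QRKD}\Big|.$$
The next theorem, proved in Appendix A.3, shows that the condition of Theorem 2 is necessary for every admissible kernel and polynomial order.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $g$ does not depend on $b$, and that there is a critical quantile $\tau^*$ with $\gamma\ne0$.*

*(i) If $a<1/(M+1)$, then $WS_n\to\infty$ and $WH_n\to\infty$ in probability.*

*(ii) If $a=1/(M+1)$, then along some sequence $\tau_n\to\tau^*$ the left side of (3.1) converges to a normal law with nonzero mean. In particular, (3.1) fails.*

In case (i), both true null hypotheses are rejected with probability tending to one whenever the critical values are bounded in probability. The pivotal critical values of CS are so bounded if the estimated densities stay away from zero. For $M\le2$, every admissible bandwidth falls in case (i). The implementation in CS has $p=2$ and $a=1/5$, and so it is robust to critical points exactly when $M\ge5$.

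The distortion arises within $O(h)$ of $\tau^*$. A fixed finite grid that avoids critical values is asymptotically unaffected. So are mean kink designs for smooth transformations $\psi(Y)$, because $z\mapsto\int\psi(g(z,\epsilon))f(\epsilon|x)\,d\epsilon$ is always $C^\infty$.

### 3.3 The Effect on the Critical Type

We now estimate (2.7). Fix $M$, $j$, a bounded open interval $I$, a smoothness $s>1$ and a constant $L\ge1$. Let $\mathcal P$ be the set of laws of $(Y,X)$ that satisfy the following.

**Assumption 4.** For $|x|\le1/L$:

(i) $1/L\le f_X(x)\le L$.

(ii) $F_{Y|X}(y|x)=R(y,x)+c(x)S(y-\mu(x))$ for $y\in I$, where $\|R(\cdot,x)\|_{C^{\alpha+3/4}(I)}\le L$ and $1/L\le c(x)\le L$.

(iii) $\mu$ has $C^s$ norm at most $L$ on each of $[-1/L,0]$ and $[0,1/L]$, and $\mu(0)$ lies in the middle third of $I$.

None of $f_X$, $R$ and $c$ needs to be continuous in $x$. By Lemma 1, any model satisfying Assumptions 1, 2 and 3(i) with a critical quantile belongs to $\mathcal P$, for every $s$ and suitable $I$ and $L$. Let $\theta^*(P)$ denote the left side of (2.7).

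Put $\kappa=1/2$ if $M=1$ and $\kappa=M-1$ otherwise. Put $n_*=n/\log n$ if $(M,j)=(2,1)$ and $n_*=n$ otherwise. Set
$$h=n_*^{-1/(1+s\kappa)},\qquad \delta_n=h^{s-1}=n_*^{-(s-1)/(1+s\kappa)}.$$
Let $q=\lceil s\rceil-1$ and $P_\beta(v)=\sum_{l=0}^q\beta_lv^l$, and let $|\beta|$ be the maximum norm. The statistic
$$D(\beta,w)=\frac1{nhw^\alpha}\sum_{i:\,0<X_i\le h}\ \sum_{l=0}^{M+1}(-1)^l\binom{M+1}{l}1\{Y_i\le P_\beta(X_i/h)+lw\}$$
differences the empirical distribution across a candidate curve. It is small unless that curve follows the singularity to within $O(w)$. The estimator maximizes it at successively finer scales. The constants $\eta$ and $A$ depend only on the class and are chosen in Appendix A.4.

**Algorithm 1.** Let $w_k=2^{-k}/\log n$.

1. Let $\hat\beta^{(0)}$ maximize $|D(\beta,w_0)|$ over constant polynomials whose value lies in $\eta w_0\mathbb Z$ and in the middle half of $I$.
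2. For $k\ge1$, let $\hat\beta^{(k)}$ maximize $|D(\beta,w_k)|$ over $\beta\in\eta w_k\mathbb Z^{q+1}$ with $|\beta-\hat\beta^{(k-1)}|\le3Aw_k$.
3. Stop at the first $k$ with $w_k\le h^s$, and call the result $\hat\beta^+$.
4. Repeat with the data $(Y_i,-X_i)$ to obtain $\hat\beta^-$. Report $\hat\theta^*=(\hat\beta_1^++\hat\beta_1^-)/(\Delta h)$.

**Theorem 4.** *(i) There is a constant $C$ such that, for all $\lambda>0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\hat\theta^*-\theta^*(P)|>\lambda\delta_n\big)\le C\lambda^{-\kappa}.$$

*(ii) If $M\le2$ and $L$ is large enough, there is $\lambda_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big(|\tilde\theta-\theta^*(P)|\ge\lambda_0\delta_n\big)\ge1/4,$$
*where the infimum is over all estimators. The bound persists if $\mathcal P$ is restricted to laws generated by smooth structures with exogenous $X$.*

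The proof is in Appendices A.4 and A.5. The usual rate for a regression slope is $n^{-(s-1)/(2s+1)}$ (Stone, 1980). The rate $\delta_n$ is faster for $M\le2$ and the same for $M=3$. For $M=1$ it is $n^{-2(s-1)/(s+2)}$, which is faster than $n^{-1/2}$ once $s>2$. We do not claim optimality for $M\ge3$.

## 4 Summary

Nondegenerate critical points can confound the QRKD estimand only when there are at most two unobservables. Their effect on inference reaches further: the uniform limit theory is robust to them exactly when $a>1/(M+1)$. In return, each critical point identifies an individual marginal effect, and in the confounded cases that effect can be estimated faster than a regression slope. The results are asymptotic. Algorithm 1 takes the class $\mathcal P$ as known, and data-driven tuning is not addressed here.

## A Mathematical Appendix

Below, $C$ and $C'$ denote positive constants that may change from line to line.

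### A.1 Proof of Lemma 1

Split $f$ by a fine smooth partition of unity in $\epsilon$. A piece supported away from $\{g(z_0,\cdot)=y^*\}$ contributes a smooth function of $z$ alone. On a piece supported near a noncritical point of the level set, use $g(z,\cdot)$ as one coordinate. Its contribution is then $C^\infty$ in $(y,z)$, with derivatives as in (2.2). This proves (a). It also proves (c), because all pieces are nonnegative and one has positive density at $(y^*,z_0)$.

For (b), it remains to treat a piece $\chi f$ with $\chi=1$ near $\epsilon^*$. The Morse lemma with parameters (Hörmander, 1985, Appendix C.6) gives coordinates $v$, depending smoothly on $z$, in which $g-m(z)=\frac12\sum_l\pm v_l^2$ with $j$ minus signs. The Jacobian at $v=0$ is $|\det\nabla_\epsilon^2g|^{-1/2}$. Stationary phase for a fixed quadratic form (Hörmander, 1983, Lemma 7.7.3) gives, as $\lambda\to+\infty$,
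$$\int e^{i\lambda(g-m(z))}\chi f\,d\epsilon=c(z)\,\Gamma(\alpha+1)\,e^{i\pi(M-2j)/4}\lambda^{-\alpha}+O(\lambda^{-\alpha-1}).$$
In the coordinates $v$ only the amplitude depends on $z$. Hence every $z$-derivative of the remainder obeys the same bound, uniformly in $z$.

For $\lambda>0$, the distributional transforms of $\alpha(\pm t)_+^{\alpha-1}$ and $\log(1/|t|)$ are $\Gamma(\alpha+1)e^{\pm i\pi\alpha/2}\lambda^{-\alpha}$ and $\pi/\lambda$. For integer $\alpha$, the $\alpha$-th derivative of $t^\alpha\log(1/|t|)$ is $\alpha!\log(1/|t|)$ plus a constant. In all three cases, therefore,
$$\int e^{i\lambda t}S'(t)\,dt=\Gamma(\alpha+1)\,e^{i\pi(M-2j)/4}\lambda^{-\alpha},\qquad\lambda>0.\tag{A.1}$$
Let $\zeta\in C_c^\infty$ equal one near $0$. Replacing $S'$ by $\zeta S'$ changes (A.1) by a rapidly decreasing term, since high derivatives of $(1-\zeta)S'$ are integrable.

Let $\nu_z$ be the image of $\chi f\,d\epsilon$ under $g-m(z)$, minus $c(z)\zeta S'\,dt$. This is a real, compactly supported signed measure. Its Fourier transform and all $z$-derivatives of that transform are $O((1+|\lambda|)^{-\alpha-1})$, and so they are integrable against $|\lambda|^{\alpha-1/4}$. By Fourier inversion, $\nu_z$ has a density which, together with each of its $z$-derivatives, is bounded in $C^{\alpha-1/4}$ as a function of $t$. Thus $(t,z)\mapsto\nu_z((-\infty,t])$ is $C^{\alpha+3/4}$. Near $0$, $\int_{-\infty}^t\zeta S'$ equals $S(t)$ plus a constant. Substituting $t=y-m(z)$ proves (2.3). ∎

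### A.2 Proof of Theorem 2

Write $B_i=B(X_i/h)$, $K_i=K(X_i/h)$, $U_i=F_{Y|X}(Y_i|X_i)$, and
$$W_n(\tau)=(nh)^{-1/2}\sum_iB_iK_i\,(\tau-1\{U_i\le\tau\}).$$
Given $X_i$ near $0$, $U_i$ is uniform. The law of $W_n$ therefore does not depend on $F_{Y|X}$. It converges weakly to the same continuous Gaussian process as in the smooth case (Qu and Yoon, 2015; CS, Appendices A.2–A.3).

**Lemma 2.** *Let $T_n\subset T$. Suppose that there are vectors $\pi_{n,\tau}$, numbers $f_\tau$ bounded away from $0$ and $\infty$, and a bounded function $\sigma$ such that*
$$\sqrt{nh}\,\Big[F_{Y|X}\Big(B(v)'\pi_{n,\tau}+\frac t{\sqrt{nh}}\,\Big|\,hv\Big)-\tau\Big]=f_\tau\,(t-\sigma(v))+o(1)$$
*uniformly in $\tau\in T_n$, $v\in\operatorname{supp}K$ and bounded $t$. Then, uniformly on $T_n$,*
$$\sqrt{nh}\,(\hat\pi(\tau)-\pi_{n,\tau})=\frac{N^{-1}W_n(\tau)}{f_X(0)f_\tau}+N^{-1}\int B\sigma K+o_p(1).$$

*Proof.* For $\phi$ in a bounded set, define
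$$\Psi_n(\tau,\phi)=(nh)^{-1/2}\sum_iB_iK_i\big(\tau-1\{Y_i\le B_i'(\pi_{n,\tau}+\phi/\sqrt{nh})\}\big).$$
The mean of $\Psi_n-W_n$ is $-f_X(0)f_\tau(N\phi-\int B\sigma K)+o(1)$. Before normalization, its summands have second moments $O(h(nh)^{-1/2})$. They lie in a bounded VC-type class whose characteristics do not depend on $n$. Indeed, the indicators come from VC classes, and $B_iK_i$ is Lipschitz in the scalar $\varpi(\tau)$.

For such a class, with second moments at most $\varsigma^2$ and $\log(1/\varsigma)=O(\log n)$, the expected supremum of the centered sum is $O(\varsigma\sqrt{n\log n}+\log n)$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). The centered part of $\Psi_n-W_n$ is therefore uniformly $O_p((nh)^{-1/4}\log n)=o_p(1)$.

The sample criterion at $\pi_{n,\tau}+\phi/\sqrt{nh}$, minus its value at $\pi_{n,\tau}$, equals $-\int_0^1\phi'\Psi_n(\tau,t\phi)\,dt$. Uniformly, this is
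$$-\phi'W_n(\tau)+f_X(0)f_\tau\Big(\tfrac12\phi'N\phi-\phi'\int B\sigma K\Big)+o_p(1).$$
The quadratic is uniformly strongly convex, and its minimizer is uniformly $O_p(1)$. With probability tending to one, simultaneously for all $\tau$, the criterion is thus larger on any fixed small sphere around that minimizer than at the center. Convexity places the sample minimizer inside the sphere. ∎

To prove the theorem, choose a non-integer $r$ with $1<r<\min(\alpha,p+1)$ and $a(2r+1)>1$. The restrictions on $a$ allow this. By Lemma 1, $F$ is $C^r$ with $F_y>0$ near $Q(T|0)\times\{z_0\}$. Its inverse in $y$ is therefore $C^r$ in $(\tau,z)$.

Let $\pi_{n,\tau}$ collect the one-sided Taylor coefficients of $v\mapsto Q(\tau|hv)$ up to degree $\lfloor r\rfloor\le p$. Uniformly in $\tau$ and $v$,
$$Q(\tau|hv)-B(v)'\pi_{n,\tau}=O(h^r)=o((nh)^{-1/2}).$$
Since $F_y$ is continuous, Lemma 2 applies with $\sigma=0$. Moreover, $(\iota_2-\iota_3)'\pi_{n,\tau}=\Delta h\,QRKD(\tau)$. The weak convergence of $W_n$ gives (3.1). ∎

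### A.3 Proof of Theorem 3

Here $F$, $R$, $m$ and $c$ do not depend on $b$, and we write them with argument $x$.

**Step 1: reduction.** Pick $\tau'\in T$ such that $Q(\tau'|0)$ is not a critical value. There $F$ is $C^\infty$, so the preceding proof with $T_n=\{\tau'\}$ gives $\widehat{QRKD}(\tau')=O_p((nh^3)^{-1/2})$. For any $\tau_n\in T$,
$$WH_n\ge C\sqrt{nh^3}\,\big|\widehat{QRKD}(\tau_n)-\widehat{QRKD}(\tau')\big|.$$
For (i), it is thus enough to find $\tau_n$ with $\sqrt{nh^3}\,|\widehat{QRKD}(\tau_n)|\to\infty$ in probability.

**Step 2: extrema with $M\le2$.** By symmetry, consider a minimum. We show that the estimator at $\tau^*$ converges to $QRKD(\tau^*)$, which is nonzero by (2.4).

The proof of Theorem 1 gives $Q(\tau^*|hv)=y^*+hB(v)'\phi_0+o(h)$, where $\phi_0$ holds the two one-sided slopes. Define the convex function
$$\mathcal L_n(\phi)=\frac1{nh^3}\sum_iK_i\big[\rho_{\tau^*}(Y_i-y^*-hB_i'\phi)-\rho_{\tau^*}(Y_i-Q(\tau^*|X_i))\big].$$
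On bounded sets of $\phi$, the summands divided by $h$ form a bounded VC-type class with second moments $O(h)$. The maximal inequality of Appendix A.2 and $a<1/3$ give $\mathcal L_n-E\mathcal L_n=o_p(1)$ uniformly on such sets. Also,
$$E\mathcal L_n(\phi)=h^{-2}\int K(v)f_X(hv)\int_{Q(\tau^*|hv)}^{y^*+hB(v)'\phi}\big(F(y;hv)-\tau^*\big)\,dy\,dv .$$
By Lemma 1(c), this is at least $C'|\phi-\phi_0|^2-o(1)$.

Now take $\phi=\phi_0-\xi\iota_1$ with $0<\xi<1$. The inner integral runs downward over an interval of length $(\xi+o(1))h$. Because $S\ge0$, on that interval $\tau^*-F\le\tau^*-R\le Ch$. Hence $E\mathcal L_n(\phi_0-\xi\iota_1)\le C\xi+o(1)$.

Given any sphere around $\phi_0$, a small enough $\xi$ therefore gives an interior point where $\mathcal L_n$ is lower than anywhere on the sphere, with probability tending to one. Convexity yields consistency.

**Step 3: an expansion in the other cases.** Fix $u\in\mathbb R$. Let $\tau_n$ solve $\tau_n=\tau^*+uh_{n,\tau_n}$, which is possible for large $n$ by the intermediate value theorem, and write $h=h_{n,\tau_n}$. We construct polynomials $P_n$ of degree at most $p$, which have no kink, such that
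$$F(P_n(v)+r_nt;hv)-\tau_n=e_n\big(t-\sigma(v)+o(1)\big)\tag{A.2}$$
uniformly for bounded $(v,t)$.

*The case $M\ge3$.* Here $R_y(y^*,0)=\bar f$. Also $\alpha<p+1$, because $1/(2p+3)<a\le1/(M+1)$. Let $\bar Q(\tau,x)$ solve $R(\bar Q,x)=\tau$. It is $C^{\alpha+3/4}$, hence $C^2$, and
$$\bar Q(\tau_n,hv)-m(hv)=h\,w(v)+O(h^2),\qquad w(v)=(u-\gamma v)/\bar f .$$
We have $S(hw)=h^\alpha[S(w)+k_0w^\alpha\log(1/h)]$, where $k_0=\pm1/\pi$ in the logarithmic case and $k_0=0$ otherwise. In the logarithmic case $\alpha$ is an integer.

Let $P_n$ be the Taylor polynomial of degree $\lfloor\alpha\rfloor$ of $v\mapsto\bar Q(\tau_n,hv)$, minus $(c_0k_0/\bar f)h^\alpha w(v)^\alpha\log(1/h)$. The Taylor remainder is $O(h^{\alpha+1/4})$. At $y=P_n(v)+h^\alpha t$ we have $y-m(hv)=h[w(v)+O(h^{1/2})]$, and so
$$R(y,hv)-\tau_n=h^\alpha\big[\bar ft-c_0k_0w(v)^\alpha\log(1/h)+o(1)\big],$$
$$c(hv)S(y-m(hv))=h^\alpha\big[c_0S(w(v))+c_0k_0w(v)^\alpha\log(1/h)+o(1)\big].$$
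Adding these gives (A.2) with $r_n=h^\alpha$, $e_n=\bar fh^\alpha$ and $\sigma=-(c_0/\bar f)S\circ w$.

*The saddle with $M=2$.* Let $\ell\to0$ solve $\ell d_n=h$, where $d_n=R_y(y^*,0)+(c_0/\pi)\log(1/\ell)$. Then $d_n\asymp\log n$. Since $R\in C^{7/4}$, uniformly for bounded $(w,v)$,
$$F(m(hv)+\ell w;hv)-\tau_n=h(w-u+\gamma v)+c_0\ell S(w)+O(h^{7/4}).$$
Take $P_n(v)=y^*+m'(0)hv+\ell(u-\gamma v)$ and $r_n=\ell/d_n$. The point $P_n(v)+r_nt$ corresponds to $w=u-\gamma v+t/d_n+O(hd_n)$. Thus (A.2) holds with $e_n=\ell$ and $\sigma(v)=-c_0S(u-\gamma v)$.

**Step 4: the bias does not vanish.** We claim that $\int K^*\sigma\ne0$ for some $u$. Otherwise, since $\gamma\neq0$, the convolution of $S$ with a dilate of $K^*$ would vanish identically. By (A.1), the Fourier transform of $K^*$ would vanish on a half-line. That transform is entire, so $K^*$ would be zero. This contradicts $\int K^*(v)v_+\,dv=1$. Fix such a $u$.

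**Step 5: conclusion.** Let $a<1/(M+1)$, so that $nhe_n^2\to\infty$. Consider
$$\frac1{nhe_nr_n}\sum_iK_i\big[\rho_{\tau_n}(Y_i-P_n(X_i/h)-r_nB_i'\phi)-\rho_{\tau_n}(Y_i-P_n(X_i/h))\big].$$
Its variance is $O(1/(nhe_n^2))$. By (A.2), its mean tends to $f_X(0)(\frac12\phi'N\phi-\phi'\int B\sigma K)$. Pointwise convergence in probability of convex functions is locally uniform (Pollard, 1991), so the minimizer tends to $N^{-1}\int B\sigma K$. Since $P_n$ has no kink,
$$\sqrt{nh^3}\,\widehat{QRKD}(\tau_n)=\frac{\sqrt{nh}\,r_n}{\Delta}\Big(\int K^*\sigma+o_p(1)\Big).$$
The factor $\sqrt{nh}\,r_n$ equals $\sqrt{nh^{M+1}}$ for $M\ge3$, and has order $\sqrt{nh^3}/\log^2n$ at the planar saddle. Both diverge, which proves (i).

If $a=1/(M+1)$, then $M\ge3$, $QRKD\equiv0$, and $\sqrt{nh}\,r_n\to\varpi^*:=\varpi(\tau^*)^{(M+1)/2}$. By (A.2), Lemma 2 applies with $T_n=\{\tau_n\}$ and with $\varpi^*\sigma$ in place of $\sigma$. The limit is normal with mean $\varpi^*\Delta^{-1}\int K^*\sigma\ne0$. Under (3.1), the limit would be the centered variable $\mathbb G(\tau^*)$. This proves (ii). ∎

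### A.4 Proof of Theorem 4(i)

We treat $x>0$; the other side is identical. All bounds are uniform over $\mathcal P$, for large $n$. Let $\beta^*_l=\mu^{(l)}(0^+)h^l/l!$, so that $|\mu(hv)-P_{\beta^*}(v)|\le Lh^s$ on $[0,1]$. All strips considered below lie in $I$.

**Mean.** Let $d(t)=\sum_{l=0}^{M+1}(-1)^l\binom{M+1}lS(t+l)$. This function is continuous. It tends to zero at infinity because $S^{(M+1)}(t)=O(|t|^{\alpha-M-1})$. It is not smooth at $0$, so $d(t_0)\ne0$ for some $t_0$.

A difference of order $M+1$ and step $w$ reduces $R$ to $O(w^{\alpha+3/4})$. It also annihilates the polynomial that arises when a logarithmic $S$ is rescaled. Hence
$$ED(\beta,w)=\int_0^1f_X(hv)\,c(hv)\,d\Big(\frac{P_\beta(v)-\mu(hv)}w\Big)dv+O(w^{3/4}),$$
where the weight $f_Xc$ lies in $[L^{-2},L^2]$.

Put $d_0=|d(t_0)|/(10L^2)$. There are $\eta\le1$, $A'\ge L$ and $A\ge1+|t_0|$ such that, for $A'h^s\le w\le w_0$,
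$$|ED(\beta,w)|\ge4d_0\quad\text{if }|\beta-\beta^*-t_0w\iota_1|\le\eta w,\tag{A.3}$$
$$|ED(\beta,w)|\le d_0\quad\text{if }|\beta-\beta^*|>Aw.\tag{A.4}$$
Here $\iota_1$ is the coefficient vector of the constant polynomial $1$.

For (A.3), choose $\eta$ and $A'$ so that $d/d(t_0)\ge1/2$ within distance $(q+1)\eta+L/A'$ of $t_0$.

For (A.4), choose $t_1$ with $|d|\le d_0/(4L^2)$ outside $[-t_1,t_1]$. Then choose $A$ so that, whenever $|\beta|>A$, the set $\{v\in[0,1]:|P_\beta(v)|\le t_1+1\}$ has measure at most $d_0/(4L^2\|d\|_\infty)$. Such an $A$ exists by compactness of the unit sphere of coefficients, because a nonzero polynomial has finitely many zeros.

**Variance.** The inner sum in $D$ is bounded, and it vanishes outside a strip of width $(M+1)w$. By Assumption 4(ii), the conditional probability of that strip is $O(\sqrt w)$ for $M=1$, $O(w\log(1/w))$ at the planar saddle, and $O(w)$ otherwise. Dividing by $nhw^M$ and using $n_*h^{1+s\kappa}=1$ gives
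$$\operatorname{Var}D(\beta,w)\le C(h^s/w)^\kappa,\qquad h^s\le w\le w_0.\tag{A.5}$$

**Induction over scales.** Let $E_0$ be the event that $|D-ED|\le d_0$ at scale $w_0$ for all $O(\log n)$ initial candidates. For $k\ge1$, let $E_k$ be the same event at scale $w_k$ for all points of $\eta w_k\mathbb Z^{q+1}$ within $5Aw_k$ of $\beta^*$. These points form a deterministic set of bounded size.

We claim that if $w_k\ge A'h^s$, then $|\hat\beta^{(k)}-\beta^*|\le Aw_k$ on $E_0\cap\dots\cap E_k$.

At stage $0$, some candidate satisfies the condition in (A.3), because the nonconstant coefficients of $\beta^*$ are $O(h)=o(w_0)$. At stage $k\ge1$, the induction hypothesis gives $|\hat\beta^{(k-1)}-\beta^*|\le2Aw_k$. The candidates then include the lattice point nearest to $\beta^*+t_0w_k\iota_1$, and all lie within $5Aw_k$ of $\beta^*$. At either stage the maximizer has $|D|\ge3d_0$, and so $|ED|\ge2d_0$. By (A.4) it lies within $Aw_k$ of $\beta^*$, which proves the claim.

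The stages after $k$ move the estimate by at most $\sum_{l>k}3Aw_l=3Aw_k$ in total, whatever the data. For $\lambda\ge2A'$, choose $k$ with $\lambda h^s/2<w_k\le\lambda h^s$. Chebyshev's inequality and (A.5) give
$$P\big(|\hat\beta^+-\beta^*|>4A\lambda h^s\big)\le C\log n\,(h^s/w_0)^\kappa+C\sum_{l=1}^k(h^s/w_l)^\kappa\le o(1)+C\lambda^{-\kappa}.$$
Divide the linear coefficient by $h$, combine the two sides, and rescale $\lambda$. Enlarging $C$ covers small $\lambda$. ∎

### A.5 Proof of Theorem 4(ii)

Let $y^*$ be the center of $I$, and let $X$ be uniform on a small interval $[-\bar x,\bar x]$. Let $\varepsilon$ be independent of $X$, with a smooth density that is supported on two disjoint closed balls and positive in their interiors. Choose a smooth $g_0(\epsilon)$ such that $g_0-y^*$ is a nondegenerate quadratic form of index $j$ about the center of the first ball, and a nonzero linear form about the center of the second. Let $p_0$ be the density of $g_0(\varepsilon)-y^*$.

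Put $\Lambda(w)=w^\alpha$ at an extremum and $\Lambda(w)=w/\log(1/w)$ at the saddle. We first show that, for small $w>0$,
$$\int\big(\sqrt{p_0(t)}-\sqrt{p_0(t-w)}\big)^2dt\le C\Lambda(w).\tag{A.6}$$

Away from $0$, $p_0$ is smooth, nonnegative and compactly supported. Its square root is therefore Lipschitz there, and this region contributes $O(w^2)$.

Near $0$, Lemma 1 shows that $p_0-c_0S'$ is Hölder with exponent $\alpha-1/4$ and that $p_0$ is bounded away from zero. Since $S'$ is bounded below near $0$ when $M\le2$, it follows that $p_0\ge C'(1+|S'|)$. A small neighborhood $\mathcal U$ of $0$ therefore contributes at most
$$Cw^{2\alpha-1/2}+C\int_{\mathcal U}\frac{(S'(t)-S'(t-w))^2}{1+|S'(t)|+|S'(t-w)|}\,dt .$$
The first term is $O(\Lambda(w))$. At an extremum the integrand is at most $|S'(t)-S'(t-w)|$, whose integral is $O(w^\alpha)$. At the saddle the numerator is $\pi^{-2}\log^2|1-w/t|$. Its integral is $O(w)$ over the whole line and $O(w^{3/2})$ over $|t|>\sqrt w$. On $|t|\le\sqrt w$ the denominator is at least $C'\log(1/w)$. This proves (A.6).

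Now take $\psi\in C_c^\infty(-1,1)$ with $|\psi|\le1$, $\psi(0)=0$ and $\psi'(0)=1$. For $0<\lambda\le1$, let $P_0$ and $P_1$ be generated by the structures
$$g_0(\epsilon)\qquad\text{and}\qquad g_0(\epsilon)+\lambda h^s\,\psi\Big(\frac{b-b_-(x)}{\Delta h}\Big).$$
Along $b=b(x)$, the perturbation vanishes outside $0<x<2h$ if $\bar x$ is small. Its $C^s$ norm on $[0,\bar x]$ is bounded uniformly in $n$. Both laws therefore belong to $\mathcal P$ when $L$ is large. Their effects are $\theta^*(P_0)=0$ and $\theta^*(P_1)=\lambda\delta_n/\Delta$.

By (A.6), the squared Hellinger distance between the two samples is at most $Cnh\Lambda(\lambda h^s)\le C\lambda^\kappa$. For small $\lambda$, their total variation distance is thus at most $1/2$. Any test between them then has error probabilities summing to at least $1/2$. Applying this to the test that selects the effect nearer to $\tilde\theta$ gives the result, with $\lambda_0=\lambda/(2|\Delta|)$. ∎
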